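# Rice-Type Bounds on the Achievable Rate of Gaussian Inputs over Bandlimited Continuous-Time AWGN Channels with 1-Bit Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time additive white Gaussian noise (AWGN) channel followed by an ideal lowpass filter and a 1-bit quantizer. We show that the sign of a smooth nondegenerate Gaussian process is at least as informative as unquantized samples taken at an independent copy of its zero set. For zero-mean stationary Gaussian inputs with bounded spectrum, we then bound the mutual information rate by the unquantized rates of the worst and the best frequency set whose measure equals Rice's zero-crossing rate. The upper bound holds up to a universal additive constant. White Gaussian inputs thus achieve at least the fraction $1/\sqrt3$ of the AWGN capacity at every signal-to-noise ratio (SNR) $\rho$, and exactly this fraction as $\rho\to\infty$. The supremum over all bounded spectra is $\frac12\log\frac{e\rho}{2\log\rho}+o(1)$ nats per Nyquist interval. Allowing also a pilot tone, we prove that the capacity is at least two thirds of the AWGN capacity at every SNR.

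**Index Terms:** channel capacity, one-bit quantization, zero-crossings, Rice formula, log-concavity

## I. Introduction

A comparator that is read out very fast can replace a high-resolution analog-to-digital converter. Such a receiver keeps the zero-crossing times of the filtered signal and discards its amplitude. We ask how much of the AWGN capacity survives, in particular when the transmitter keeps a conventional Gaussian codebook.

Without noise, Gilbert [2] and Shamai [3] showed that oversampling the sign yields more than one bit per Nyquist interval. Koch and Lapidoth [4] proved a gain from oversampling at low SNR. For Gaussian codebooks with nearest neighbor decoding, Zhang [5] obtained slightly more than one bit per Nyquist interval at high SNR. Dedicated zero-crossing waveforms for fixed oversampling factors are studied in [6], [7].

The continuous-time limit was analyzed by Bender, Dörpinghaus and Fettweis [1]. They use exponentially distributed crossing distances and, under several approximations, treat shifted and inserted crossings separately. Their lower bound saturates at about 1.5 bit per Nyquist interval, so its ratio to the AWGN capacity tends to zero. They also remark that, by Rice's formula [8], bandlimited white Gaussian noise has only $1/\sqrt3$ crossings per Nyquist interval, and they use this number to illustrate the quantization loss.

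We turn that remark into a theorem. Firstly, for zero-mean stationary Gaussian inputs with bounded spectrum, we bound the mutual information rate from both sides in terms of the Rice rate (Theorem 2). For white inputs, $1/\sqrt3$ is the exact pre-log, and it is a *guaranteed* fraction of the AWGN capacity at every SNR. Secondly, we determine the best rate in this input class up to $o(1)$ at high SNR (Theorem 3). Thirdly, we show that 1-bit quantization never costs more than one third of the capacity (Theorem 4). To our knowledge these results are new. They use no approximation, and the lower bounds on capacity are achieved by codes.

The key observation is that a Gaussian process conditioned on its *entire* sign pattern has a log-concave density with respect to the process conditioned only to vanish at the crossings. Shifts, insertions and deletions therefore need not be distinguished.

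Several ingredients are classical. Conditioning on crossings goes back to Rice and to Kac and Slepian [10], see [11], and the covariance bound is due to Brascamp and Lieb [12]. The best frequency set of a given measure also governs signal-independent sub-Nyquist sampling [9]. Enforcing crossings by a sinusoid is the idea of Bar-David's implicit sampling [13]. Linear estimation from the sign, which gives the low-SNR slope of our capacity bound, appears in [14], [15], [5].

Section II describes the model. Section III compares the 1-bit receiver with a sampling receiver, whose rate is bounded in Section IV. Section V derives the converse. The final bounds are given and discussed in Section VI, and Section VII concludes.

Logarithms are natural, $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, and $(a)^+=\max(a,0)$. We write $\operatorname{sd}$ for the standard deviation and $\preceq$ for the semidefinite order. For $\tau=\{t_1<\dots<t_N\}$, the vector of the values $r(t_j)$ is $r(\tau)$. The constants $c_0,c_1,\dots$ are absolute.

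## II. System Model

### A. Channel Model

As in [1], the receive filter is an ideal lowpass of bandwidth $W$, and $\rho=P/(N_0W)$. We measure time in units of $1/(2W)$ and amplitude in units of $\sqrt{N_0W}$. Rates are per Nyquist interval, so $C_{\rm AWGN}=\frac12\log(1+\rho)$. Unless indicated otherwise, frequency integrals extend over $[-\frac12,\frac12]$.

The filtered noise is $z(t)=\sum_{k\in\mathbb Z}Z_k\operatorname{sinc}(t-k)$ with i.i.d. standard Gaussian $Z_k$. A codeword $X=(X_1,\dots,X_K)$ produces
$$
r(t)=\sum_{k=1}^K X_k\operatorname{sinc}(t-k)+z(t),\qquad Y=(\operatorname{sgn}r(t))_{0\le t\le K}. \tag{1}
$$
The capacity $C(\rho)$ is the supremum of the rates achievable with vanishing error probability from $Y$, subject to $\sum_kX_k^2\le K\rho$.

### B. Signal Structure and Input Distribution

A *spectrum* is a bounded, even, measurable function $S\ge0$ with $\int S>0$. We put $Q=1+S$ and $M=\sup Q$. The input is $X\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is the $K\times K$ Toeplitz matrix with symbol $S$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_K$, and $\ell_i=\log(1+\lambda_i)$. We let $I'(S)$ denote an arbitrary limit point of $I(X;Y)/K$ as $K\to\infty$. Our bounds hold for every limit point.

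For the coding theorem we also need an *extended model*. In it, every other block of $K$ sample positions carries an independent copy of $X$, and a pilot $a\cos(2\pi f_0t)$ is added to $r$. Here $a\ge0$ and the rational $f_0\in(0,\frac12)$ are fixed, and $f_0K$ is an integer. In both models,
$$
r(t)=\frac{\sin\pi t}{\pi}\,g(t),\qquad g(t)=\sum_{k\in\mathbb Z}\frac{(-1)^kr(k)}{t-k}. \tag{2}
$$
The series converges almost surely at $t=\frac12$, and the series for $g(t)-g(\frac12)$ converges absolutely and locally uniformly off the integers. Hence $r$ is entire.

### C. Rate of Zero-Crossings

The covariance operator of the samples $r(k)$ lies between $I$ and $MI$. By Parseval's identity, for all $t$, $j$ and $\tau$,
$$
\operatorname{Var}r^{(j)}(t)\le M\pi^{2j},\qquad \operatorname{Cov}\begin{pmatrix}r(t)\\ r'(t)\end{pmatrix}\succeq I,\qquad \operatorname{Cov}r(\tau)\succeq[\operatorname{sinc}(t_i-t_j)]\succ0. \tag{3}
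$$
Let $d=\min(t,K-t)$. For fixed $j$, the samples outside $\{1,\dots,K\}$ contribute $O(1/(1+d))$ to the variance of $r^{(j)}(t)$. As $d\to\infty$, the covariances of $r$ and its derivatives near $t$ therefore converge to those of the stationary process with spectrum $Q$. We call this the *interior limit*. Averages over $[0,K]$ of uniformly bounded quantities converge to their interior limits.

Let $\sigma_0^2=\int Q$ and $\sigma_1^2=\int(2\pi f)^2Q$. Without pilot, Rice's formula shows that the number $N$ of zeros in $[0,K]$ satisfies
$$
\frac{\mathbb EN}{K}\to\nu=\frac{\sigma_1}{\pi\sigma_0}=\left(\frac{\int4f^2Q}{\int Q}\right)^{1/2}\in(0,1). \tag{4}
$$
The unquantized rates of the worst and the best frequency set of measure $\nu$ are
$$
\Phi_-=\frac12\min_{|\mathcal E|=\nu}\int_{\mathcal E}\log Q=\frac12\max_{\theta\ge0}\Big[\theta\nu-\int(\theta-\log Q)^+\Big], \tag{5}
$$
$$
\Phi_+=\frac12\max_{|\mathcal E|=\nu}\int_{\mathcal E}\log Q=\frac12\min_{\theta\ge0}\Big[\theta\nu+\int(\log Q-\theta)^+\Big]. \tag{6}
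$$
In both lines the optimal $\theta$ is the corresponding quantile of $\log Q$.

### D. Known Results

We use the following facts.

- **(T1)** A process with $C^1$ paths and uniformly bounded one-dimensional densities on a compact interval has almost surely no double zero (Bulinskaya's lemma [11]).
- **(T2)** Multiplying a finite-dimensional Gaussian law by a log-concave function and normalizing does not increase its covariance matrix [12, Thm. 5.1].
- **(T3)** Centered jointly Gaussian variables satisfy $\Pr(\bigcap_i\{|G_i|\le a_i\})\ge\prod_i\Pr(|G_i|\le a_i)$ [16].
- **(T4)** For continuous $\psi$, $\frac1K\sum_i\psi(\lambda_i)\to\int\psi(S)$ [17].

By dominated convergence, (T2) and (T3) remain valid when countably many linear constraints are imposed.

## III. Bounding the Achievable Rate

This section needs neither stationarity nor bandlimitation. Let $r$ be a Gaussian process on $[0,T]$ with arbitrary mean and $C^1$ paths, such that $\operatorname{Cov}r(\tau)\succ0$ for every finite $\tau$. By (T1), its zero set $\mathcal T$ is almost surely finite and consists of simple interior zeros. Thus $Y=\operatorname{sgn}r$ is equivalent to the pair $(\operatorname{sgn}r(0),\mathcal T)$.

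Let $X$ be a nondegenerate Gaussian vector that is jointly Gaussian with $r$. For *deterministic* $\tau$, let $\gamma_\tau$ be the Gaussian law obtained by conditioning on $r(\tau)=0$. Let $\Sigma_{X|\tau}$ be the covariance of $X$ under $\gamma_\tau$, and put
$$
J(\tau)=I(X;r(\tau))=\frac12\log\frac{\det\operatorname{Cov}X}{\det\Sigma_{X|\tau}}.
$$
Then $\mathbb EJ(\mathcal T)$ is the information obtained by a *sampling receiver*, which takes unquantized samples at an independent copy of $\mathcal T$.

**Theorem 1.** Under these assumptions, $\operatorname{Cov}(X\mid Y)\preceq\Sigma_{X|\mathcal T}$ almost surely, and
$$
I(X;Y)\ge\mathbb EJ(\mathcal T). \tag{7}
$$

*Proof.* We use the Kac–Rice formula in the following form, see Appendix A. Let $H\ge0$ be a measurable function of $\tau$, of $r$, and of countably many variables jointly Gaussian with $r$. For each $n$,
$$
\mathbb E\sum_{\tau\subseteq\mathcal T,\ |\tau|=n}H=\int_{t_1<\dots<t_n}p_{r(\tau)}(0)\int H\prod_{j=1}^n|r'(t_j)|\,d\gamma_\tau\,d\tau, \tag{8}
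$$
where $p_{r(\tau)}$ is the density of $r(\tau)$.

Let $y$ be a sign pattern with crossings $\tau$, and let $\epsilon_j=y(t_j+)$. Include in $H$ the indicator that $r$ has initial sign $y(0)$ and no zeros other than $\tau$. At most one term of the sum is then nonzero. Hence (8) identifies the conditional law given $Y=y$ as
$$
d\mu_y=\frac{F_y\,d\gamma_\tau}{\int F_y\,d\gamma_\tau},\qquad F_y(r)=\prod_j(\epsilon_jr'(t_j))^+\prod_{q\in\mathbb Q\cap[0,T]}\mathbb 1\{y(q)r(q)\ge0\}. \tag{9}
$$
The weak inequalities in (9) additionally admit paths with a double zero or an endpoint zero outside $\tau$. These paths are $\gamma_\tau$-null by (T1), because the conditional variance of $r(t)$ is positive and continuous off $\tau$.

Every factor of $F_y$ is log-concave in $r$, so (T2) gives the covariance bound. Since the Gaussian law maximizes entropy, $h(X\mid Y=y)\le\frac12\log\det(2\pi e\Sigma_{X|\tau})$. Averaging over $y$ proves (7). ∎

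## IV. Achievable Rate of the Sampling Receiver

This section applies both to (1) and to the extended model. By (3), both satisfy the assumptions of Theorem 1.

### A. An Equivalent Input

Let $U=(I+\Sigma)^{-1/2}(X_k+Z_k)_{k=1}^K$, which is standard Gaussian. Linear regression of $X$ on $U$ gives
$$
V:=(I+\Sigma^{-1})^{1/2}X=\Sigma^{1/2}U+G, \tag{10}
$$
where $G$ is standard Gaussian and independent of $r$. Replacing $X$ by $V$ changes no mutual information. For deterministic $\tau$ with $N$ points, define
$$
\Pi=\operatorname{Cov}\big(\mathbb E[U\mid r(\tau)]\big),\qquad B=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}.
$$
Then $0\preceq\Pi\preceq I$, the rank $N'$ of $\Pi$ satisfies $\operatorname{tr}\Pi\le N'\le\min(N,K)$, and
$$
2J(\tau)=\sum_i\ell_i-\log\det(I+B). \tag{11}
$$
Inside expectations, these quantities are evaluated at $\tau=\mathcal T$.

### B. Influence of the Samples Outside the Block

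Closely spaced samples of a bandlimited signal can reveal distant Nyquist samples instead of those in the block. We show that this effect is negligible at the zero set.

**Lemma 1.** $\mathbb E[N-\operatorname{tr}\Pi]=O(K^{3/4})$.

*Proof.* Let $\Gamma=\operatorname{Cov}r(\tau)$, and let $\Gamma_{\rm o}\preceq\Gamma$ be the part due to the samples outside the block. These are independent of $U$, so $N-\operatorname{tr}\Pi=\operatorname{tr}(\Gamma^{-1}\Gamma_{\rm o})$. Evaluate this trace in an eigenbasis of $\Gamma$, where each term is at most one. Separating the eigenvalues below and above $\varepsilon$ gives
$$
N-\operatorname{tr}\Pi\le\varepsilon^{1/2}\operatorname{tr}\Gamma^{-1/2}+\varepsilon^{-1}\operatorname{tr}\Gamma_{\rm o}. \tag{12}
$$
The crossing intensity is bounded by (3), and the outside variance at $t$ is $O(1/(1+d))$. Hence $\mathbb E\operatorname{tr}\Gamma_{\rm o}=O(\log K)$.

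For the other term we build dual vectors from the received signal. Almost surely no zero $t_j$ is an integer. Define the $\ell^2$ sequences
$$
s_i=\big(\operatorname{sinc}(t_i-k)\big)_k,\qquad b_j=\left(\frac{r(k)}{(k-t_j)\,r'(t_j)}\right)_k .
$$
By (2) and partial fractions,
$$
\langle s_i,b_j\rangle=\frac{\sin\pi t_i}{\pi r'(t_j)}\cdot\frac{g(t_i)-g(t_j)}{t_i-t_j}=\mathbb 1\{i=j\},
$$
where the last quotient means $g'(t_j)$ if $i=j$.

Let $A$ be the Gram matrix of the $s_i$. The shortest vector with these inner products has squared norm $(A^{-1})_{jj}$. Since $\Gamma\succeq A$ by (3),
$$
\operatorname{tr}\Gamma^{-1/2}\le\sum_j\sqrt{(\Gamma^{-1})_{jj}}\le\sum_j\|b_j\|.
$$
In (8) with $n=1$ the factor $|r'(t_j)|$ cancels, so
$$
\mathbb E\sum_j\|b_j\|=\int_0^Kp_{r(t)}(0)\,\mathbb E\bigg[\Big(\sum_k\frac{r(k)^2}{(k-t)^2}\Big)^{1/2}\,\bigg|\,r(t)=0\bigg]dt .
$$
Given $r(t)=0$, the second moments of $r$ and $r'$ are uniformly bounded by (3). Using $r(k)=\int_t^kr'$ when $|k-t|\le1$, the $k$th summand has mean $O(1/(1+(k-t)^2))$. The integral is therefore $O(K)$. Now take $\varepsilon=K^{-1/2}$ in (12). ∎

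### C. Lower Bound

Let $P_\tau$ be the orthogonal projection onto the range of $\Pi$, and write
$$
B=\Sigma^{1/2}(I-P_\tau)\Sigma^{1/2}+\Sigma^{1/2}(P_\tau-\Pi)\Sigma^{1/2}.
$$
The first matrix is at most $\Sigma$ and has rank $K-N'$. On its own it contributes at most $\sum_{i\le K-N'}\ell_i$ to $\log\det(I+B)$. The second is positive semidefinite and raises the log-determinant by at most its trace, which is at most $M(N-\operatorname{tr}\Pi)$. Thus (7), (11) and Lemma 1 give
$$
2I(X;Y)\ge\mathbb E\sum_{i>K-N'}\ell_i-o(K)\ge\theta\,\mathbb EN-\sum_i(\theta-\ell_i)^+-o(K) \tag{13}
$$
for every fixed $\theta\ge0$.

## V. Characterization of the Signals with Given Zero-Crossings

For the converse we must show that many signals share a typical sign pattern. We do so by perturbing $r$ without moving or creating zeros. This section concerns (1), so $\gamma_\tau$ is centered.

### A. A Bound on the Conditional Entropy

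Fix $y$, let $0<\eta\le\frac12$, and put $\zeta=\sqrt{1-\eta^2}$. The map
$$
(r,u)\mapsto(\tilde r,\tilde u)=(\zeta r+\eta u,\ \eta r-\zeta u)
$$
is an involution that preserves $\gamma_\tau\otimes\gamma_\tau$. Let $\mathcal A_r$ be sets of perturbations with $\gamma_\tau(\mathcal A_r)>0$, to be chosen below. We compare two laws of $(r,u)$:

- Under $\mathbb P$, $r$ has law $\mu_y$ and, given $r$, $u$ has law $\gamma_\tau(\,\cdot\mid\mathcal A_r)$.
- Under $\mathbb P'$, $\tilde r$ and $\tilde u$ are independent with laws $\mu_y$ and $\gamma_\tau$.

By (9), their relative entropy is
$$
\Delta_y=D(\mathbb P\|\mathbb P')=\mathbb E_{\mathbb P}\Big[\log\frac{F_y(r)}{F_y(\tilde r)}-\log\gamma_\tau(\mathcal A_r)\Big]. \tag{14}
$$
Let $\phi(x)=\log(1+x)-x/(1+x)$. It is nonnegative and increasing for $x\ge0$.

**Lemma 2.** $h(V\mid Y=y)\ge\frac K2\log(2\pi e)+\frac12\operatorname{tr}\phi(\eta^2B)-\Delta_y$.

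*Proof.* Under both laws, define $V$ by (10) with an independent $G$. Note that $U$ is a linear function of $r=\zeta\tilde r+\eta\tilde u$. Under $\mathbb P'$, the conditional density $q(\,\cdot\mid\tilde r)$ of $V$ is therefore Gaussian with covariance $\Lambda=I+\eta^2B$. Data processing and the chain rule give
$$
\Delta_y\ge-h_{\mathbb P}(V\mid\tilde r)-\mathbb E_{\mathbb P}\log q(V\mid\tilde r).
$$
As $G$ is independent of $(r,u)$,
$$
-\mathbb E_{\mathbb P}\log q(V\mid\tilde r)\ge\tfrac12\log\det(2\pi\Lambda)+\tfrac12\operatorname{tr}\Lambda^{-1}=\tfrac K2\log(2\pi e)+\tfrac12\operatorname{tr}\phi(\eta^2B).
$$
Finally, $h(V\mid Y=y)=h_{\mathbb P}(V)\ge h_{\mathbb P}(V\mid\tilde r)$. ∎

### B. Perturbations that Create No Zeros

**Lemma 3.** The sets $\mathcal A_r$ can be chosen such that $\limsup_K\mathbb E\Delta_Y/K\le c_1\sqrt\eta$.

*Proof.* For a path $u$, put $v_u=(u/\sigma_0,u'/\sigma_1)$, and let $|\cdot|$ be the maximum norm on $\mathbb R^2$. Let $m_k=\min_{[k-1,k]}|v_r|$, which is positive by (T1). Define $\mathcal A_r$ by
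$$
\eta|v_u^{(j)}(k)|\le\tfrac14e^{-2\pi}(2\pi)^jm_k\quad(j\ge0,\ 1\le k\le K),\qquad \eta|u(t)|\le\tfrac14|r(t)|\quad(t=0,K).
$$

*First term of (14).* For $u\in\mathcal A_r$, Taylor expansion at $k$ gives $\eta|v_u|\le\frac14|v_r|$ on $[0,K]$. For $0\le s\le1$, the function $\zeta r+s\eta u$ thus has no double zero and no endpoint zero. Its number of zeros is therefore independent of $s$. Since it vanishes on $\tau$, the path $\tilde r$ has sign pattern $y$.

The numbers $x_j=\eta u'(t_j)/r'(t_j)$ satisfy $|x_j|\le\frac14$, so
$$
\log\frac{F_y(r)}{F_y(\tilde r)}=-\sum_j\log(\zeta+x_j)\le2\sum_j(\eta^2+|x_j|).
$$
The set $\mathcal A_r$ is convex and symmetric. By (T2), the conditional mean of $|u'(t)|$ is at most the unconditional $\operatorname{sd}r'(t)$. Averaging over $r$ with (8) gives
$$
\mathbb E\sum_j|x_j|\le\eta\int_0^K\frac{\operatorname{sd}r'(t)}{\sqrt{2\pi}\operatorname{sd}r(t)}\,dt\le\eta\sqrt{\pi/2}\,K+o(K).
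$$
With (4), the first term of (14) has mean at most $4\eta K+o(K)$.

*Second term of (14).* A standard Gaussian $G_0$ satisfies $-\log\Pr(|G_0|\le x)\le c_2x^{-1/2}$ for all $x>0$. Let $\omega_{kj}$ be the larger of the unconditional standard deviations of the two components of $v_r^{(j)}(k)$. Variances under $\gamma_\tau$ are no larger than the unconditional ones, so (T3) gives
$$
-\log\gamma_\tau(\mathcal A_r)\le c_3\sqrt\eta\,\bigg[\sum_{k=1}^Km_k^{-1/2}\sum_{j\ge0}\Big(\frac{\omega_{kj}}{(2\pi)^j}\Big)^{1/2}+\sum_{t\in\{0,K\}}\Big(\frac{\operatorname{sd}r(t)}{|r(t)|}\Big)^{1/2}\bigg]. \tag{15}
$$
The last sum has constant finite mean. By (3), $\omega_{kj}\le\sqrt M\pi^{j+1}$, and the interior limit of $\omega_{kj}$ is at most $\pi^j$. The sum over $j$ is thus uniformly bounded, with interior limit at most $\sum_j2^{-j/2}$.

Next, apply $\max\psi\le\int(\psi+|\psi'|)$ on $[k-1,k]$ to $\psi=|v_r|^{-1/2}$. Hölder's inequality gives
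$$
\mathbb Em_k^{-1/2}\le\int_{k-1}^k\Big[\mathbb E|v_r|^{-1/2}+\tfrac12\big(\mathbb E|v_r|^{-9/5}\big)^{5/6}\big(\mathbb E|v_r'|^6\big)^{1/6}\Big]dt .
$$
A planar random vector with bounded density has finite negative moments of order less than two. By (3), the right side is bounded uniformly in $k$ and $K$. In the interior limit, $v_r(t)$ is standard Gaussian and the components of $v_r'(t)$ have standard deviation at most $\pi$. The limiting bound is therefore absolute.

Hence (15) has mean at most $c_4\sqrt\eta\,K+o(K)$. In particular $\gamma_\tau(\mathcal A_r)>0$ almost surely. ∎

### C. Upper Bound

The matrix $\Sigma-B$ has rank at most $N$. By Weyl's inequality, the $i$th largest eigenvalue of $B$ is at least $\lambda_{i+N}$ for $i\le K-N$. Hence $\operatorname{tr}\phi(\eta^2B)\ge\sum_{i>N}\phi(\eta^2\lambda_i)$. Moreover,
$$
\ell_i-\phi(\eta^2\lambda_i)\le1+2\log(1/\eta),\qquad (K-N)^+\le K-\operatorname{tr}\Pi .
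$$
Since $h(V)=\frac K2\log(2\pi e)+\frac12\sum_i\ell_i$, Lemmas 1–3 give, for every $\theta\ge0$,
$$
2I(X;Y)\le\theta\,\mathbb EN+\sum_i(\ell_i-\theta)^++(K-\mathbb EN)\Big(1+2\log\frac1\eta\Big)+2c_1\sqrt\eta\,K+o(K). \tag{16}
$$

## VI. Lower and Upper Bounds on the Achievable Rate

### A. Arbitrary Spectra

**Theorem 2.** Let $S$ be a bounded spectrum, let $\nu$ be the Rice rate (4), and let $\delta=1-\nu$. The zero-mean Gaussian input with spectrum $S$ satisfies
$$
\Phi_-\ \le\ I'(S)\ \le\ \Phi_++\delta\Big(2\log\frac1\delta+c_0\Big), \tag{17}
$$
where $c_0$ is an absolute constant. Moreover, $C(\rho)\ge\Phi_-$ whenever $\int S\le\rho$.

*Proof.* Divide (13) and (16) by $2K$, apply (4) and (T4), and optimize $\theta$ according to (5) and (6). In (16) take $\eta=\delta^2/2$.

Since (13) also holds in the extended model, Appendix B gives $C(\rho)\ge\Phi_-$ for $\int S<\rho$. The case of equality follows because $\Phi_-$ is continuous under scaling of $S$. ∎

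For the white spectrum $S\equiv\rho$ we have $\nu=1/\sqrt3$, and at every SNR
$$
\frac{C_{\rm AWGN}}{\sqrt3}\le I'(S)\le\frac{C_{\rm AWGN}}{\sqrt3}+c_5. \tag{18}
$$
More generally, let $S=\rho S_0$, where $S_0$ is bounded, positive almost everywhere, and of unit power. Then $\log Q/\log(1+\rho)\to1$ boundedly almost everywhere as $\rho\to\infty$. By (17), $I'(S)/C_{\rm AWGN}\to(\int4f^2S_0)^{1/2}$. In physical units, the pre-log is the root-mean-square bandwidth of the input divided by $W$.

We have not optimized $c_0$, so the upper bounds are useful only at high SNR.

### B. The Best Spectrum at High SNR

Moving power to the band edge creates crossings but lowers the unquantized rate. The error term in (17) vanishes as $\nu\to1$, uniformly in $S$, so this trade-off can be solved exactly.

**Theorem 3.** For zero-mean stationary Gaussian inputs with bounded spectrum, as $\rho\to\infty$,
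$$
\sup_{S:\ \int S\le\rho}I'(S)=\frac12\log\frac{e\rho}{2\log\rho}+o(1). \tag{19}
$$

*Proof.* Let $L=\log(1+\rho)$. We use
$$
\int(1-4f^2)Q=(1-\nu^2)\int Q,\qquad-\int\log(1-4f^2)=2-2\log2. \tag{20}
$$

*Upper bound.* For $|\mathcal E|=\nu$, apply Jensen's inequality to $\log[(1-4f^2)Q]$ on $\mathcal E$. With (20) and $1-\nu^2\le2\delta$, this gives
$$
2\Phi_+\le\nu\log\frac{2\delta(1+\rho)}{\nu}+2-2\log2 .
$$
Inserting this into (17) yields
$$
2I'(S)\le L-\log(2L)+2+\big[\log(\delta L)-\delta L\big]+\epsilon(\delta).
$$
Here $\epsilon$ is a bounded function, independent of $S$ and $\rho$, that tends to zero as $\delta\to0$. The bracket is at most $-1$. For $\delta\le L^{-1/2}$ we have $\epsilon(\delta)=o(1)$, and for $\delta>L^{-1/2}$ the bracket tends to $-\infty$ uniformly. This proves the upper bound.

*Lower bound.* Take
$$
S(f)=\frac{2\rho}{L(1-4f^2)}\qquad\text{where }1-4f^2\ge L^{-2}. \tag{21}
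$$
This part has power $O(\rho\log L/L)$. Spread the remaining power uniformly over the two edge strips, where $S\sim2\rho L^2$.

Then $\int(1-4f^2)Q\le1+2\rho/L+\rho/L^2$, so $\delta\le1/L+O(L^{-2})$ by (20). Also $\sup\log Q=L+O(\log L)$, and for large $\rho$ we have $S\ge2\rho/(L\max\{1-4f^2,L^{-2}\})$ everywhere. Hence
$$
2\Phi_-\ge\int\log Q-\delta\sup\log Q\ge\log\frac{2\rho}{L}+2-2\log2-1-o(1),
$$
which proves (19). ∎

The spectrum (21) is far from water-filling. Almost all of its power lies at the band edge, where it serves to create crossings.

### C. Capacity at Every SNR

**Theorem 4.** Let $\delta_0=1-1/\sqrt3$. For every $\rho>0$ and $0\le\kappa<\rho$,
$$
C(\rho)\ge\frac12\log(1+\rho)-\frac{\delta_0}2\log\Big(1+\frac{\rho}{5\delta_0}\Big), \tag{22}
$$
$$
C(\rho)\ge\frac{1+\operatorname{erf}^2\!\sqrt\kappa}{4}\,\log\frac{1+\rho}{1+\kappa}. \tag{23}
$$
Consequently, $C(\rho)\ge\frac23C_{\rm AWGN}$ for all $\rho>0$.

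*Proof.* We use the extended model with $S\equiv s$ and apply Appendix B.

*Proof of (22).* Take $a=0$, and let $\Omega=\operatorname{Cov}(U\mid Y)$. By (10),
$$
2I(X;Y)\ge K\log(1+s)-\mathbb E\log\det(I+s\Omega).
$$
Theorem 1, applied to $U$, gives $\Omega\preceq I-\Pi$, so $\operatorname{tr}(P_\tau\Omega)\le N-\operatorname{tr}\Pi$. Apply Hadamard's inequality in a basis adapted to $P_\tau$, and then Jensen's inequality. With $n=K-N'$,
$$
\log\det(I+s\Omega)\le s(N-\operatorname{tr}\Pi)+n\log\Big(1+\frac{s\operatorname{tr}\Omega}{n}\Big).
$$
The last term, read as zero for $n=0$, is jointly concave in $(n,\operatorname{tr}\Omega)$. Lemma 1 gives $\mathbb En/K\to\delta_0$, and Appendix C gives $\limsup\mathbb E\operatorname{tr}\Omega/K\le\frac15$. Taking expectations and letting $s\uparrow\rho$ proves (22).

*Proof of (23).* Take $a^2=2\kappa(1+s)$, so that the total power is $(1+\kappa)(1+s)-1$. In the interior limit, $r$ disagrees in sign with the pilot at an extremum of the pilot with probability $q=(1-\operatorname{erf}\sqrt\kappa)/2$.

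Consecutive extrema are $1/(2f_0)$ apart. As $f_0\uparrow\frac12$, this distance tends to one and the correlation of the two values of $r$ tends to zero. Opposite signs force a crossing. Therefore $\liminf_K\mathbb EN/K$ is at least a quantity that tends to
$$
q^2+(1-q)^2=\tfrac12(1+\operatorname{erf}^2\!\sqrt\kappa).
$$
Use (13) with $\theta=\log(1+s)$, and let $1+s\uparrow(1+\rho)/(1+\kappa)$.

*The fraction $2/3$.* Let $\alpha=1/(5\delta_0)<1$. The function $L\mapsto\log(1-\alpha+\alpha e^L)$ is convex and vanishes at zero, so $\log(1+\alpha\rho)/\log(1+\rho)$ increases with $\rho$. For $\rho\le25$, (22) thus gives
$$
\frac{C}{C_{\rm AWGN}}\ge1-\delta_0\frac{\log(1+25\alpha)}{\log26}>0.668 .
$$
For $\rho\ge25$, (23) with $\kappa=1$ gives $C/C_{\rm AWGN}\ge0.855\,(1-\log2/\log26)>0.673$. ∎

The table lists values in bits per Nyquist interval, with the lower bounds rounded down.

| SNR | 0 dB | 10 dB | 20 dB | 30 dB | 40 dB |
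|---|---|---|---|---|---|
| Lower bound | 0.38 | 1.19 | 2.45 | 4.00 | 5.59 |
| Obtained from | (22) | (22) | (23), $\kappa=1.5$ | (23), $\kappa=2$ | (23), $\kappa=2$ |
| $C_{\rm AWGN}$ | 0.50 | 1.73 | 3.33 | 4.98 | 6.64 |

Near 10 dB, the approximate bound of [1] has about the same value as ours. It then saturates near 1.5 bit, while ours keeps growing.

With $\kappa=\log\log\rho$ and $1-\operatorname{erf}\sqrt\kappa\le e^{-\kappa}/\sqrt{\pi\kappa}$, the right side of (23) is $\frac12\log(\rho/\log\log\rho)-o(1)$. By Theorem 3, a white Gaussian input with a single pilot therefore outperforms every zero-mean stationary Gaussian input with bounded spectrum, by a margin that grows without bound.

## VII. Conclusion

For zero-mean stationary Gaussian inputs with bounded spectrum, the 1-bit receiver obeys the rate bounds of an unquantized sampler running at the Rice rate, up to a universal constant in the converse. This identifies the factor $1/\sqrt3$ noted in [1] as the exact pre-log of white Gaussian signaling, and it yields the optimum (19) over this input class. The capacity is at least two thirds of the AWGN capacity at every SNR. Our upper bounds concern these Gaussian inputs only, and we do not claim that $2/3$ is the best possible fraction.

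## Appendix A: The Kac–Rice Formula with Measurable Weights

Formula (8) is standard for regular weights [11]. We include the argument for measurable $H$. By a countable partition, it suffices to consider $\tau$ near a fixed $\tau^0$.

Regress all variables on $\xi=r(\tau^0)$ and condition on the residuals, which are independent of $\xi$. Then $r(\tau)=D(\tau)\xi+r^\perp(\tau)$, where $D$ is a deterministic $C^1$ matrix function with $D(\tau^0)=I$. Near $\tau^0$, the condition $r(\tau)=0$ is equivalent to
$$
\xi=\Psi(\tau):=-D(\tau)^{-1}r^\perp(\tau).
$$
Differentiating $D\Psi+r^\perp=0$ shows that $\Psi$ has absolute Jacobian determinant $\prod_j|r'(t_j)|/|\det D(\tau)|$. By the area formula, the conditional mean of the sum in (8) is
$$
\int\frac{p_\xi(\Psi(\tau))}{|\det D(\tau)|}\,H\prod_j|r'(t_j)|\,d\tau ,
$$
with the integrand evaluated at $\xi=\Psi(\tau)$. The fraction is the conditional density of $r(\tau)$ at zero given the residuals. Averaging over the residuals and applying Bayes' rule yields (8).

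## Appendix B: A Coding Theorem

Fix $K$, and suppose that $\int S+a^2/2<\rho$. We show that $C(\rho)\ge I(X;Y)/K$, where the mutual information is computed in the extended model. The argument is standard threshold decoding with a block metric.

Let $X^{[b]}$ be the $b$th Gaussian block, and let $\hat Y^{[b]}$ be the signs of $r$ on a dyadic grid in that block. As the grid is refined, $\hat I=I(X^{[1]};\hat Y^{[1]})$ increases to $I(X;Y)$. Fix a grid. The pairs $(X^{[b]},\hat Y^{[b]})$ are a shift-equivariant function of i.i.d. input and noise blocks, so they are stationary and ergodic. For $0<\varepsilon<1$, define
$$
\imath(x,\hat y)=\log\Big[(1-\varepsilon)\frac{\Pr(\hat y\mid x)}{\Pr(\hat y)}+\varepsilon\Big].
$$
By (3), each of the finitely many patterns $\hat y$ has positive probability, so $\imath$ is bounded. By concavity, $\mathbb E\imath\ge(1-\varepsilon)\hat I$.

Draw codewords consisting of $m$ independent blocks plus the pilot samples. The received signal differs from the extended model only by the missing blocks and pilot samples. At distance $d$ from both ends, the difference has mean square $O(1/d)$. For the pilot this follows by summation by parts, since $f_0<\frac12$. As $r(t)$ has bounded density, the expected number of blocks with an altered sign is $o(m)$. For the transmitted codeword, $\frac1m\sum_b\imath$ therefore converges to $\mathbb E\imath$ in probability.

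For an independent codeword and any fixed output, $\exp\sum_b\imath$ has mean one. By Markov's inequality and the union bound, threshold decoding achieves every rate below $\mathbb E\imath/K$.

Codewords that violate the energy constraint have vanishing probability and are replaced by zero at the transmitter. Other code lengths are reached by zero padding. Letting $\varepsilon\to0$ and refining the grid proves the claim. In particular, finite oversampling approaches each of our lower bounds on $C$.

## Appendix C: Linear Estimation from the Sign

Let $S$ be constant and $a=0$. Estimate $U_k$ by $\int\chi(t)\operatorname{sgn}r(k+t)\,dt$, where $\chi\in L^2$ has compact support. By the arcsine law [14], the interior limit of the mean squared error is
$$
1-2\sqrt{2/\pi}\int_{\mathbb R}\chi(t)\operatorname{sinc}t\,dt+\int_{\mathbb R}|\hat\chi(f)|^2S_y(f)\,df,
$$
where $S_y$ is the Fourier transform of $\frac2\pi\arcsin(\operatorname{sinc}t)$.

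Since $\arcsin(\operatorname{sinc}t)-\operatorname{sinc}t$ is integrable, $S_y$ is bounded. The error is thus continuous in $\chi\in L^2$, and we may let $\chi$ approach the best multiple of $\operatorname{sinc}$. The conditional mean is at least as accurate, so
$$
\limsup_K\frac{\mathbb E\operatorname{tr}\Omega}{K}\le1-\frac1\beta,\qquad\beta=\int_{\mathbb R}\operatorname{sinc}t\,\arcsin(\operatorname{sinc}t)\,dt=\sum_{j\ge0}\frac{\binom{2j}{j}}{4^j(2j+1)}\int_{\mathbb R}\operatorname{sinc}^{2j+2}t\,dt .
$$
For $j=0,1,2$ the integrals equal $1$, $\frac23$ and $\frac{11}{20}$. For $j\ge3$ we use $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$ and Ball's inequality $\int_{\mathbb R}|\operatorname{sinc}|^p\le\sqrt{2/p}$ for $p\ge2$ [18]. The $j$th term is then at most $1/(2\sqrt\pi\,j(j+1))$. Hence
$$
\beta\le1+\frac19+\frac{33}{800}+\frac1{6\sqrt\pi}<\frac54,
$$
and $1-1/\beta<\frac15$.

## References

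[1] S. Bender, M. Dörpinghaus, and G. Fettweis, "On the achievable rate of bandlimited continuous-time AWGN channels with 1-bit output quantization," arXiv:1612.08176; *EURASIP J. Wireless Commun. Netw.*, 2021.

[2] E. N. Gilbert, "Increased information rate by oversampling," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] S. Shamai (Shitz), "Information rates by oversampling the sign of a bandlimited process," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[4] T. Koch and A. Lapidoth, "Increased capacity per unit-cost by oversampling," arXiv:1008.5393, 2010.

[5] W. Zhang, "A general framework for transmission with transceiver distortion and some applications," *IEEE Trans. Commun.*, vol. 60, 2012.

[6] G. Fettweis, M. Dörpinghaus, S. Bender, L. Landau, P. Neuhaus, and M. Schlüter, "Zero crossing modulation for communication with temporally oversampled 1-bit quantization," arXiv:1912.00976, 2019.

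[7] R. Deng, J. Zhou, and W. Zhang, "Bandlimited communication with one-bit quantization and oversampling: Transceiver design and performance evaluation," arXiv:1912.11232, 2019.

[8] S. O. Rice, "Mathematical analysis of random noise," *Bell Syst. Tech. J.*, vols. 23–24, 1944–1945.

[9] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "Channel capacity under sub-Nyquist nonuniform sampling," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] M. Kac and D. Slepian, "Large excursions of Gaussian processes," *Ann. Math. Statist.*, vol. 30, 1959.

[11] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[12] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[13] I. Bar-David, "An implicit sampling theorem for bounded bandlimited functions," *Inf. Control*, vol. 24, 1974.

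[14] J. H. Van Vleck and D. Middleton, "The spectrum of clipped noise," *Proc. IEEE*, vol. 54, 1966.

[15] J. de Maré, "Reconstruction of a stationary Gaussian process from its sign-changes," *J. Appl. Probab.*, vol. 14, 1977.

[16] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[17] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. of California Press, 1958.

[18] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, 1986.
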